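# Online Classification with Priced Specificity: The Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online combination of $m\ge 2$ binary classifiers against an opponent who controls their outputs and the labels, and hence the class proportions. Bernstein, Mannor and Shimkin keep the false positive rate (fp-rate) below a threshold by giving up a constant amount of true positive rate (tp-rate). We ask how much can be recovered if the two rates may be traded at a price $w$. For arbitrary outputs in $[0,1]$ and $0<w\le1$, we show that the asymptotic minimax regret for "tp-rate minus $w$ times fp-rate" is exactly

$$\frac{w}{1+w}\quad(m=2),\qquad\quad w-\frac{w^2\,(1-m^{-1/w})}{m-1}\quad(m\ge3).$$

For Youden's index ($w=1$) it equals $1-1/m$. We also treat every continuous monotone criterion that compares the agent's two rates with those of each classifier. As $m\to\infty$, it is optimal to toss a coin of fixed bias between two learners, each of which ignores one class. Finally, we add $m-1$ unreliable classifiers to the two-classifier example of the above authors. No linear penalty then improves by more than $\alpha^*/m$ on the better of enforcing and ignoring the constraint, where $\alpha^*$ is their relaxation constant.

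## 1 Introduction

A binary classifier is commonly summarized by a point in the ROC plane. One coordinate is its *tp-rate* (sensitivity), the average probability with which it accepts a positive instance. The other is its *fp-rate* (one minus specificity), the corresponding average over negative instances. In the online problem, an agent selects among $m$ given classifiers along an arbitrary sequence. It would like its own ROC point to compare well with theirs in hindsight.

Bernstein, Mannor and Shimkin [1] posed this problem in Neyman–Pearson form, with a hard threshold $\gamma$ on the fp-rate. Their Constrained Regret Matching (CRM) algorithm respects the threshold and comes within a constant $\alpha^*$ of the best tp-rate. For a single hard constraint, Mannor, Tsitsiklis and Yu [11] identified the highest attainable reward envelope as a convex hull. Bernstein and Shimkin [2] later showed how to attain that hull efficiently in finite games.

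The guarantee of CRM is *decoupled*: its tp-rate promise refers only to the positives, and its fp-rate promise only to the negatives. It makes no use of the possibility that the same classifier is good on both classes. One may therefore hope for a much better result by letting one rate compensate for the other. The baseline NR$(w)$ of [1] is a step in this direction, but it weights *counts*. To weight *rates*, one has to divide by class sizes that are not known in advance.

Indeed, the bounds on a weighted sum of sensitivity and specificity in cost-sensitive online classification [13, 14] take the final class ratio as a parameter. Kotłowski et al. [9] obtain vanishing regret for concave confusion-matrix metrics on i.i.d. data. They also prove an adversarial lower bound of $1/36$, for a different metric and protocol. Other impossibility results concern fairness across groups [4, 5] and pairs of additive losses [6]. We know of no earlier work that determines the minimax regret for a weighted sum of the two rates.

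In this paper we determine it for every $m$ and every weight (Theorem 2.1). For Youden's index, the tp-rate minus the fp-rate, ignoring one class gives regret $1$, and the optimum is $1-1/m$. Thus coupling helps, by exactly $1/m$. Similar limits hold for all continuous monotone criteria (Theorem 3.3) and for a softened constraint in the restricted-output model of [1] (Theorem 5.1). Our lower bounds use large swings in the class proportions. For each fixed accuracy, however, both class frequencies stay bounded away from zero.

The optimal algorithm builds on Blackwell's approachability [3] and on regret matching [8]. As in CRM, it satisfies one inequality per label. Approachability with a separate clock for each coordinate appears in Lehrer [10], and exponentially growing episodes appear in the experiment of [1]. The main new ingredient is an explicit convex target set that ties the two clocks together.

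Section 2 defines the problem and states the main theorem. Section 3 contains the lower bounds and the result for general criteria. Section 4 gives the optimal algorithm. Section 5 returns to a single threshold, and Section 6 concludes.

## 2 Online Classification

Let $\mathcal A=\{1,\dots,m\}$, $m\ge2$. Let $\Delta$ be the set of distributions on $\mathcal A$, with vertices $e_a$. At stage $n$ the opponent picks outputs $f_n\in[0,1]^m$ and a label $b_n\in\{1,-1\}$. Simultaneously, the agent draws $a_n$ from some $p_n\in\Delta$, and its output is $o_n=f_n(a_n)$. Both sides then observe these choices. This is the protocol of [1].

The lower bounds of Section 3 hold even for an *informed* agent. Such an agent sees $f_n$, but not $b_n$, and then picks any $o_n\in[\min_a f_n(a),\max_a f_n(a)]$.

Let $P_n$ and $N_n$ count the positives and negatives up to stage $n$. The agent's tp-rate $T_n$ and fp-rate $U_n$ are the averages of $o_k$ over these two sets of stages. The rates $t_n(a)$ and $u_n(a)$ of classifier $a$ are the corresponding averages of $f_k(a)$. Empty averages are zero.

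A *regret function* is a continuous function $\Psi(t,u;T,U)$ on $[0,1]^4$ that is nonincreasing in $T$ and nondecreasing in $U$.

**Definition 2.1** (Attainability)**.** *A level $c$ is attainable for $\Psi$ if the agent has a strategy such that, for every opponent,*

$$\limsup_{n\to\infty}\ \max_{a}\ \Psi\big(t_n(a),u_n(a);T_n,U_n\big)\le c$$

*almost surely on the event $\{P_n\to\infty,\ N_n\to\infty\}$. The minimax regret $V_m(\Psi)$ is the infimum of the attainable levels.*

Our main example is $\Psi_w\triangleq(t-T)+w(U-u)$. For $0<w\le1$, set

$$\delta^*\triangleq\frac{w(1-m^{-1/w})}{m-1},\qquad \delta\triangleq\min\Big\{\frac{w}{1+w},\,\delta^*\Big\},\qquad \alpha_m(w)\triangleq w(1-\delta).\tag{1}$$

For $m=2$ the minimum is its first term, since $2^{1/w}\ge1+1/w$. For $m\ge3$ it is the second, since $\delta^*\le w/2$.

**Theorem 2.1.** *For $m\ge2$ and $0<w\le1$, we have $V_m(\Psi_w)=\alpha_m(w)$, and this level is attainable. For $w>1$, we have $V_m(\Psi_w)=w\,\alpha_m(1/w)$. The values are the same for informed agents.*

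Exchanging the labels and replacing $f_n$ by $1-f_n$ turns $\Psi_w$ into $w\Psi_{1/w}$. It therefore suffices to treat $w\le1$, which is done in Proposition 3.4 and Theorem 4.3.

## 3 Regret in the ROC Plane

### 3.1 Schedules

We first reduce lower bounds to finite deterministic constructions. An *episode* consists of a vector $f\in[0,1]^m$, a positive mass $\mu^+\ge0$ and a negative mass $\mu^-\ge0$, not both zero. The agent *replies* with a number in $[\min f,\max f]$. After several episodes, the tp-rates are the $\mu^+$-weighted averages of the replies and of the classifiers' outputs. The fp-rates are the $\mu^-$-weighted averages.

A *schedule* is a Borel rule that chooses episodes, and decides when to stop, from the previous replies. The number of episodes and their masses must be bounded. The first episode must be fixed, with $\mu^+,\mu^->0$. The *outcome* is the vector of all $2m+2$ rates when the schedule stops.

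**Lemma 3.1.** *Suppose that the outcome of a schedule lies in a closed set $E$, whatever the replies. Then there is an opponent such that, against every informed agent, almost surely the vector of rates has a limit point in $E$ and $\liminf_n\min\{P_n,N_n\}/n>0$.*

*Proof.* The opponent runs the schedule repeatedly. If run $i$ starts after $n_i$ stages, let $M=(n_i+i)^2$. An episode is played for $\lceil M(\mu^++\mu^-)\rceil$ stages with $f_n=f$. Each label is drawn afresh and is positive with probability $\theta_n=\mu^+/(\mu^++\mu^-)$. The average of $o_n$ over the episode serves as the reply.

For $g_k$ equal to $1$, $o_k$ or $f_k(a)$, the terms $(\mathbb I\{b_k=1\}-\theta_k)g_k$ are bounded martingale differences. Their partial sums are thus $o(n)$ almost surely. A run ends at time $O(M)$, and the earlier runs occupy $o(M)$ stages. At its end, the numerator and denominator of every rate therefore equal $M$ times their values in the schedule, up to $o(M)$. The first episode bounds the denominators from below. Hence the distance to $E$ tends to zero along the ends of runs, and compactness gives the limit point.

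After the first episode of a run, both $\sum_k\theta_k$ and $\sum_k(1-\theta_k)$ are at least a constant times $M$. During that episode, both grow at fixed positive rates. Both are therefore at least a constant times $n$ throughout, which proves the last claim. ∎

### 3.2 General Regret Functions

In the next construction the classifiers take turns dissenting, while the negative masses grow geometrically. The fp-rates then remember only the last episode, whereas the tp-rates remember all of them.

**Lemma 3.2.** *Let $c\in[0,1)$ and $\varepsilon\in(0,1)$. There is a schedule that, for any replies in $[0,1]$, stops with $T\le U+2\varepsilon$ and with a classifier $a$ such that*

$$\Big|t(a)-1+\frac{1-c}{m}\Big|\le\varepsilon,\qquad |u(a)-c|\le\varepsilon .$$

*Proof.* In episode $k$, the classifier $a_k\equiv k \pmod m$ outputs $c$ and all others output $1$. The masses are $\mu^+=1$ and $\mu^-=\varepsilon^{-k}$. Let $o_k$ be the reply, and index the rates by episodes.

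Earlier episodes carry at most a fraction $\varepsilon$ of the negative mass. Thus $|u_k(a_k)-c|\le\varepsilon$ and $U_k\ge o_k-\varepsilon$. Also, $t_k(a_k)$ is within $1/k$ of $1-(1-c)/m$.

Let $k_0=\lceil1/\varepsilon\rceil\ge 2$, and choose $K$ with $\sum_{k=k_0}^K\varepsilon/(k-1)>1$. We have

$$T_k-T_{k-1}=\frac{o_k-T_k}{k-1}.$$

Since $T_k\in[0,1]$, some $k\in[k_0,K]$ satisfies $o_k\ge T_k-\varepsilon$. Stop at the first such $k$. ∎

With $c=0$, the agent is essentially no better than random guessing, while some classifier has Youden index close to $1-1/m$.

We compare this with a decoupled strategy. Exponential weights guarantees regret $O(\sqrt{k\ln m})$ after any number $k$ of rounds with payoffs in $[0,1]$ [7, Theorem 2.3]. Run one copy on the positives only, with gains $f_n$, and another on the negatives only, with losses $f_n$. The *$s$-mixture* follows the first copy with probability $s$, and the second otherwise.

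Here and below, $o_k$ may be replaced by $p_k\cdot f_k$ in the agent's rates. Indeed, $\sum_{k:\,b_k=1}(o_k-p_k\cdot f_k)/P_k$ is a martingale with second moment at most $\sum_j j^{-2}$. By Kronecker's lemma, the resulting change in $T_n$ vanishes almost surely on $\{P_n\to\infty\}$. The same applies to $U_n$. Consequently, the $s$-mixture guarantees

$$T_n\ge s\max_a t_n(a)-o(1),\qquad U_n\le s+(1-s)\min_a u_n(a)+o(1).\tag{2}$$

For $\kappa\in[0,1]$, define

$$B_\kappa(\Psi)\triangleq\min_{s\in[0,1]}\ \max_{t,u\in[0,1]}\Psi\big(\kappa t,\,u;\ st,\ s+(1-s)u\big).$$

**Theorem 3.3.** *For every regret function, and also for informed agents,*

$$B_{1-1/m}(\Psi)\le V_m(\Psi)\le B_1(\Psi).$$

*The upper bound is attained by an $s$-mixture with $s$ independent of $m$. In particular, $V_m(\Psi)\to B_1(\Psi)$ as $m\to\infty$.*

*Proof.* The upper bound follows from (2), monotonicity and uniform continuity.

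For the lower bound, run the schedule of Lemma 3.2 with $c=0$. Let $s$ be the agent's tp-rate when it stops, so that $U\ge s-2\varepsilon$. Fix a finite $\varepsilon$-net of $[0,1]^2$ inside $(0,1)^2$. Choose a point $(t,u)$ of the net that maximizes $\Psi((1-1/m)t,u;st,s+(1-s)u)$. Now append two episodes:

1. Positives only, with $f\equiv0$, making up a fraction $1-t$ of the resulting positive mass.
2. Negatives only, with $f\equiv1$, making up a fraction $u$ of the resulting negative mass.

Both replies are forced. Classifier $a$ ends within $\varepsilon$ of $((1-1/m)t,u)$ in each coordinate. The agent ends with tp-rate $st$ and fp-rate at least $s+(1-s)u-2\varepsilon$. The regret is therefore at least $B_{1-1/m}(\Psi)-o(1)$ as $\varepsilon\to0$, uniformly in the replies. Apply Lemma 3.1. The limit in $m$ follows from uniform continuity. ∎

For example, $B_\kappa(\Psi_1)=\kappa$, so that $V_m(\Psi_1)\ge1-1/m$. For the geometric mean of sensitivity and specificity, the minimax regret lies between $\sqrt{1-1/m}-\frac12$ and $\frac12$.

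If some classifier has fp-rate at most $\gamma_2$, then (2) is a hard specificity constraint with threshold $s+(1-s)\gamma_2$. For large pools, fixing a threshold in advance as in [1] is thus nearly minimax optimal for every criterion in our class.

### 3.3 Application to the Weighted Sum

For $w<1$, the exact constant requires a finer construction. The opponent first rotates through all the classifiers, and then withdraws one of them from the rotation for a prescribed time.

**Proposition 3.4.** *For $0<w\le1$, no level below $\alpha_m(w)$ is attainable for $\Psi_w$, even by an informed agent.*

*Proof.* By (1), we need the two lower bounds $w/(1+w)$ and $w(1-\delta^*)$. By Lemma 3.1, it suffices to give schedules.

The first is a two-phase argument of the kind used in [11]. Play $f=e_1$ with unit masses, and let $o$ be the reply. If $o\le1/(1+w)$, append a large mass of negatives with $f\equiv0$. The regret to classifier 1 then approaches $1-o$. Otherwise, append a large mass of positives with $f\equiv1$. The regret to classifier 2 then approaches $wo$. In both cases the limit is at least $w/(1+w)$.

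For $w=1$ the second bound is $1-1/m$, which was proved above. Let $w<1$, fix $c<w(1-\delta^*)$, and set $Z=m^{1/w}$. For a large integer $L$, let $K=\lceil LZ\rceil$.

Episode $k\le K$ has $\mu^+=L^k$, $\mu^-=1/L$ and $f=e_{a_k}$. The index $a_k$ cycles through $1,\dots,m$ while $k\le L$, and through $2,\dots,m$ afterwards. Episode $K+1$ has $\mu^+=L^{K+1}$, $\mu^-=0$ and $f\equiv1$. The schedule stops as soon as the regret reaches $c$. We show that, for large $L$, this happens whatever the replies.

Suppose that it does not. Put $o(z)=o_k$ for $z\in((k-1)/L,k/L]$, and

$$F(z)=\int_0^z o(z')\,dz',\qquad v(z)=\frac1{m-1}-\frac{\min\{1,1/z\}}{m(m-1)}.$$

After episode $k\le K$, with $z_k=k/L$, we have

$$t(a_k)\ge1-\tfrac1L,\qquad T\le o_k+\tfrac1L,\qquad U=F(z_k)/z_k,\qquad u(a_k)\le v(z_k)+\tfrac2k .$$

On the $k$th interval, $F(z)/z$ and $v(z)$ differ from their values at $z_k$ by at most $1/k$ and $1/L$, respectively. Since the regret to $a_k$ is below $c$, for almost every $z\in(0,Z]$ we get

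$$F'(z)-\frac{wF(z)}z\ \ge\ 1-c-wv(z)-\frac3L-3\min\Big\{1,\frac1{Lz}\Big\}.$$

Multiply by $z^{-w}$ and integrate. The left side integrates to $Z^{-w}F(Z)$, because $F(z)\le z$ and $w<1$. The error terms vanish as $L\to\infty$ by dominated convergence. Using $Z^w=m$, we obtain

$$
\begin{aligned}
\frac{F(Z)}Z&\ \ge\ \frac{1-c-\frac w{m-1}}{1-w}+\frac{w}{Z(m-1)}\Big(\frac1{1-w}+\frac{1-1/m}{w}\Big)-o(1)\\
&\ =\ \frac{1-c-\delta^*}{1-w}+\frac1{mZ}-o(1).
\end{aligned}
$$

After episode $K+1$, we have $t(1)-T\ge-1/L$, $u(1)=1/(mZ)+o(1)$ and $U=F(Z)/Z+o(1)$. The regret to classifier 1 is thus at least

$$\frac{w(1-c-\delta^*)}{1-w}-o(1),$$

uniformly in the replies. By the choice of $c$, this exceeds $c$ for large $L$, a contradiction. ∎

## 4 Two-Clock Regret Matching

Fix $0<w\le1$ and write $\alpha=\alpha_m(w)$. Let $x_n\in\mathbb R^m$ be the average of $f_k-(p_k\cdot f_k)\mathbf 1$ over the positives up to stage $n$. Let $y_n$ be the average of $(p_k\cdot f_k)\mathbf 1-f_k$ over the negatives. We want $x_n(a)+wy_n(a)\le\alpha+o(1)$ for all $a$.

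The opponent controls the relative speed at which $x_n$ and $y_n$ move. We therefore construct a smaller target set, at whose boundary a single mixed action is safe for both labels.

### 4.1 The Target Set

Define $h:[0,1/m]\to\mathbb R$ by

$$h(0)=\delta,\qquad h'(\tau)=-\min\Big\{1,\ \frac{(m\tau)^{-w}-1}{m-1}\Big\}.$$

This function is convex, nonincreasing and continuously differentiable, with $h'(1/m)=0$. Let $Q(\tau)=\tau^2+(1-\tau)^2/(m-1)$. For $\pi\in\Delta$ and any $a$,

$$\|\pi\|^2-Q(\pi(a))=\sum_{a'\ne a}\Big(\pi(a')-\frac{1-\pi(a)}{m-1}\Big)^2\ge0,\tag{3}$$

where $\|\cdot\|$ is the Euclidean norm. Set

$$H(\pi)\triangleq h(\tau)+\frac w2\big(\|\pi\|^2-Q(\tau)\big),\qquad \tau=\min_a\pi(a).$$

We write $\partial_aH(\pi)$ for the one-sided derivative of $H$ at $\pi$ in the direction $e_a-\pi$.

**Lemma 4.1.** *The function $H$ is continuous and convex. For all $\pi\in\Delta$ and $a\in\mathcal A$:*

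*(i) $H(\pi)\ge0$ and $H(\pi)+\pi(a)\ge\delta$;*

*(ii) $H(\mathbf 1/m)\le1/2$ and $H(e_a)\le\alpha$;*

*(iii) $H(\pi)+\partial_aH(\pi)\le w\big(H(\pi)+\pi(a)-\delta\big)$.*

*Proof.* Let $\chi=h-\frac w2Q$ on $[0,1/m]$, extended as a constant to $[1/m,1]$. Since $z^{-w}-1\ge w(1-z)$ and $w\le m-1$,

$$\chi'(\tau)=h'(\tau)+\frac{w(1-m\tau)}{m-1}\le0\qquad\text{on }[0,1/m].$$

Hence $H(\pi)=\max_a\big[\frac w2\|\pi\|^2+\chi(\pi(a))\big]$. The $a$th term is $w/2$ times the convex function (3), plus $(\chi+\frac w2Q)(\pi(a))$. The function $\chi+\frac w2Q$ is convex on each side of $1/m$ and has derivative zero there. So $H$ is continuous and convex.

(i) By (3), $H(\pi)\ge h(\tau)\ge\delta-\tau$, which gives the second claim. For the first, it suffices that $I\triangleq\int_0^{1/m}|h'|\le\delta$. Integrating over the level sets of $|h'|$ gives

$$I=\frac1m\int_0^1\big(1+(m-1)s\big)^{-1/w}ds .$$

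Since $1+(m-1)s\le m$, we get $I\le\int_0^1(1+(m-1)s)^{-1-1/w}ds=\delta^*$. Since $m\ge2$ and $1/(1+s)\le1-s/2$ on $[0,1]$, we also get $I\le\frac12\int_0^2(1-s/2)^{1/w}ds=w/(1+w)$.

(ii) First, $H(\mathbf 1/m)=h(1/m)\le\delta\le1/2$. Next, $H(e_a)=\delta+\frac{w(m-2)}{2(m-1)}$, so we need

$$(1+w)\delta\le\frac{wm}{2(m-1)}.$$

For $m=2$ this is $\delta\le w/(1+w)$. For $m\ge4$ it follows from $\delta\le w/(m-1)$. For $m=3$, put $s=1/w\ge1$; the inequality reads $3^{-s}\ge\frac{2-s}{2(s+1)}$. This is clear for $s\ge2$. For $s<2$, use $3^{-s}\ge e^{2-s}/9\ge e(2-s)/9\ge(2-s)/4$.

(iii) The smallest coordinate of $(1-\varepsilon)\pi+\varepsilon e_a$ is at least $(1-\varepsilon)\tau$. As $\chi$ is nonincreasing,

$$\partial_aH(\pi)\le w\big(\pi(a)-\|\pi\|^2\big)-\tau\chi'(\tau).$$

Using $Q(\tau)+\frac{\tau(1-m\tau)}{m-1}=\frac{1-\tau}{m-1}$, the left side of (iii) minus its right side is at most

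$$-\frac{w(1+w)}2\big(\|\pi\|^2-Q(\tau)\big)+J(\tau),$$

where

$$J(\tau)\triangleq(1-w)h(\tau)-\tau h'(\tau)+w\delta-\frac{w(1-\tau)}{m-1}.$$

It remains to show that $J\le0$. For $\tau\le\tau^*\triangleq m^{-1-1/w}$ we have $h(\tau)=\delta-\tau$, and

$$J(\tau)=\delta-\frac{w(1-m\tau)}{m-1}\le\delta-\delta^*\le0 .$$

On $(\tau^*,1/m)$ we have $h'=\frac{1-(m\tau)^{-w}}{m-1}$, so $J'=-wh'-\tau h''+\frac w{m-1}=0$. ∎

Now define

$$
\begin{aligned}
X&\triangleq\{x:\ \pi\cdot x\le H(\pi)\ \text{ for all }\pi\in\Delta\},\\
Y&\triangleq\{y:\ \text{there is }\rho\in\Delta\text{ with } y(a)\le1-H(\rho)-\rho(a)\ \text{ for all }a\},\\
D&\triangleq\{(x,y)\in X\times Y:\ x(a)+wy(a)\le\alpha\ \text{ for all }a\}.
\end{aligned}
$$

These sets are closed, convex, and stable under decreasing any coordinate. By Lemma 4.1 they contain the origin; for $Y$, take $\rho=\mathbf 1/m$. The same lemma shows that, on $D$,

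$$x(a)\le\alpha,\qquad wy(a)\le\alpha,\qquad x(a)+wy(a)\le\alpha.\tag{4}$$

A continuous convex function is the supremum of its affine minorants, and affine functions on $\Delta$ are linear. Hence, for $\pi,\sigma\in\Delta$,

$$\sup_{x\in X}\pi\cdot x=H(\pi),\qquad \sup_{y\in Y}\sigma\cdot y=G(\sigma)\triangleq\max_{\rho\in\Delta}\big[1-H(\rho)-\sigma\cdot\rho\big]\ge0.\tag{5}$$

Let $\mathrm{TV}(\pi,\sigma)=1-\sum_a\min\{\pi(a),\sigma(a)\}$ be the total variation distance. It equals $\max_{f\in[0,1]^m}(\pi-\sigma)\cdot f$. The next lemma is the key property of $D$.

**Lemma 4.2.** *Let $(\xi,\eta)$ be an outward normal to $D$ at $(x,y)\in D$. Then $\xi,\eta\ge0$. Let $\pi=\xi/\|\xi\|_1$ if $\xi\ne0$, and $\sigma=\eta/\|\eta\|_1$ if $\eta\ne0$. Whenever the terms are defined,*

$$\pi\cdot x\ge0,\qquad \sigma\cdot y\ge0,\qquad \pi\cdot x+\sigma\cdot y\ge\mathrm{TV}(\pi,\sigma).$$

*Proof.* Call $a$ *active* if $x(a)+wy(a)=\alpha$. By (4), an active $a$ has $x(a)\ge0$ and $y(a)\ge0$.

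For finitely many convex sets with a common interior point, the normal cone of the intersection is the sum of the normal cones [12, Corollary 23.8.1]. Here any point with negative coordinates is a common interior point. Therefore

$$\xi=c_1\pi_0+c_3\nu,\qquad \eta=c_2\sigma_0+wc_3\nu,\qquad c_1,c_2,c_3\ge0,$$

where terms with a zero coefficient are omitted. The distribution $\nu$ is supported on active indices. By (5), the distributions $\pi_0$ and $\sigma_0$ satisfy $\pi_0\cdot x=H(\pi_0)\ge0$ and $\sigma_0\cdot y=G(\sigma_0)\ge0$. This proves the first two inequalities.

For the third, let $\Gamma(\pi',\sigma')=\pi'\cdot x+\sigma'\cdot y-\mathrm{TV}(\pi',\sigma')$, which is jointly concave. The pair $(\pi,\sigma)$ is a convex combination of $(\nu,\nu)$, $(\pi_0,\sigma_0)$, and the pairs $(\pi_0,e_a)$ and $(e_a,\sigma_0)$ with $a$ active. We check that $\Gamma\ge0$ at each of them.

*The pair $(\nu,\nu)$.* Here $\Gamma=\nu\cdot x+\nu\cdot y\ge0$.

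*The pair $(\pi_0,\sigma_0)$.* Taking $\rho=\pi_0$ in (5) gives

$$H(\pi_0)+G(\sigma_0)\ge1-\pi_0\cdot\sigma_0\ge\mathrm{TV}(\pi_0,\sigma_0).$$

*The pair $(\pi_0,e_a)$.* The linear function $\pi'\mapsto\pi'\cdot x$ supports $H$ at $\pi_0$. By Lemma 4.1(iii),

$$x(a)\le H(\pi_0)+\partial_aH(\pi_0)\le w\big(H(\pi_0)+\pi_0(a)-\delta\big).$$

Since $a$ is active, $y(a)=1-\delta-x(a)/w\ge1-\pi_0(a)-H(\pi_0)$. This is the claim, as $\mathrm{TV}(\pi_0,e_a)=1-\pi_0(a)$.

*The pair $(e_a,\sigma_0)$.* Let $\rho$ witness that $y\in Y$. Then $G(\sigma_0)=\sigma_0\cdot y\le1-H(\rho)-\sigma_0\cdot\rho$, so $\rho$ attains the maximum in (5). Optimality gives $\partial_aH(\rho)\ge\sigma_0\cdot\rho-\sigma_0(a)$. Using that $a$ is active, and then Lemma 4.1(iii),

$$
\begin{aligned}
x(a)=w\big(1-\delta-y(a)\big)&\ge w\big(H(\rho)+\rho(a)-\delta\big)\ \ge\ H(\rho)+\partial_aH(\rho)\\
&\ge H(\rho)+\sigma_0\cdot\rho-\sigma_0(a)\ =\ 1-\sigma_0(a)-G(\sigma_0).
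\end{aligned}
$$

Thus $\Gamma(e_a,\sigma_0)\ge0$. ∎

### 4.2 The Algorithm

Let $\omega(k)=(k+1)/\ln^2(k+3)$. The algorithm projects onto $D$ in a norm that weights each class according to its own count.

---

**Algorithm 1** Two-Clock Regret Matching

**Parameter:** $w\in(0,1]$. **Initialization:** $x_0=y_0=0$.

**At stage** $n=1,2,\dots$:

1. Find the point $(\hat x,\hat y)\in D$ that minimizes
$$\omega(P_{n-1})\|x_{n-1}-\hat x\|^2+\omega(N_{n-1})\|y_{n-1}-\hat y\|^2.\tag{6}$$
2. Normalize $x_{n-1}-\hat x$ to a distribution $\pi$, and $y_{n-1}-\hat y$ to a distribution $\sigma$, whenever they are nonzero.
3. If both are defined, let $A=\pi\cdot\hat x$, $B=\sigma\cdot\hat y$ and
$$p_n=\frac{B\pi+A\sigma}{A+B},$$
with $p_n=\pi$ if $A+B=0$. If only one is defined, use it as $p_n$. Otherwise use any $p_n$.
4. Draw $a_n$ from $p_n$.

---

**Theorem 4.3.** *There is an absolute constant $C$ such that, for every sequence of outputs and labels, every $n$ and every $a$, Algorithm 1 satisfies*

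$$[x_n(a)]_++w[y_n(a)]_+\le\alpha_m(w)+C\sqrt m\left(\frac{\ln(P_n+3)}{\sqrt{P_n+1}}+\frac{\ln(N_n+3)}{\sqrt{N_n+1}}\right).$$

*In particular, $\alpha_m(w)$ is attainable for $\Psi_w$.*

*Proof.* Let $d=x_{n-1}-\hat x$ and $d'=y_{n-1}-\hat y$. The vector $(\omega(P_{n-1})d,\ \omega(N_{n-1})d')$ is an outward normal to $D$ at $(\hat x,\hat y)$, so Lemma 4.2 applies. When both $\pi$ and $\sigma$ are defined and $A+B>0$, it gives

$$\mathrm{TV}(\pi,p_n)=\frac{A}{A+B}\mathrm{TV}(\pi,\sigma)\le\pi\cdot\hat x,\qquad \mathrm{TV}(\sigma,p_n)=\frac{B}{A+B}\mathrm{TV}(\pi,\sigma)\le\sigma\cdot\hat y .$$

If $A+B=0$, the lemma gives $\pi=\sigma$. So in all remaining cases, each distribution that is defined equals $p_n$, and the corresponding bound holds by nonnegativity. It follows that, for every $f\in[0,1]^m$,

$$d\cdot\big(f-(p_n\cdot f)\mathbf 1-\hat x\big)\le0,\qquad d'\cdot\big((p_n\cdot f)\mathbf 1-f-\hat y\big)\le0.\tag{7}$$

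Let $W_{n-1}$ be the minimum of (6), so that $W_0=0$. Suppose that $b_n=1$, and put $k=P_n$ and $r=f_n-(p_n\cdot f_n)\mathbf 1$. Then $y_n=y_{n-1}$ and $x_n-\hat x=d+(r-x_{n-1})/k$. By (7), $d\cdot(r-x_{n-1})\le-\|d\|^2$. Therefore

$$\|x_n-\hat x\|^2\le\Big(1-\frac2k\Big)\|d\|^2+\frac{4m}{k^2}.$$

We have $(1-2/k)\,\omega(k)\le\omega(k-1)$. Using $(\hat x,\hat y)$ as a candidate in the next minimization gives

$$W_n\le W_{n-1}+4m\,\omega(k)/k^2 .$$

The case $b_n=-1$ is the same, with $k=N_n$. Each value of $k$ occurs at most once per class. Hence $W_n\le C^2m$, where $C^2=8\sum_{k\ge1}\omega(k)/k^2<\infty$.

Thus some point of $D$ lies within $C\sqrt{m/\omega(P_n)}$ of $x_n$ and within $C\sqrt{m/\omega(N_n)}$ of $y_n$. The bound now follows from (4). Attainability follows from the martingale argument preceding (2). ∎

Together with Proposition 3.4, this proves Theorem 2.1.

**Remark.** Let $\beta^*_\gamma(n)$ be the best tp-rate of a convex combination of the classifiers whose fp-rate is at most $\gamma$. This is the original benchmark of [1]. By convexity, the bound of Theorem 4.3 extends to convex combinations. Hence Algorithm 1 guarantees

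$$\big[\beta^*_\gamma(n)-T_n\big]_++w\big[U_n-\gamma\big]_+\le\alpha_m(w)+o(1),$$

uniformly over all thresholds $\gamma$ that are feasible at time $n$. Taking $\gamma=u_n(a)$ and applying Proposition 3.4 shows that no smaller constant has this property.

## 5 The Special Case of a Single Threshold

We now fix one threshold and restrict the outputs as in Section 5 of [1]. Let $0\le\gamma_2<\gamma<\gamma_1\le1$ and $0\le\lambda<1$. Classifiers $1,\dots,m$ output at most $\gamma_1$ on negatives. An additional, reliable classifier $0$ outputs at most $\gamma_2$ on negatives and at least $\lambda$ on positives. The example in [1] is the case $m=1$, and its relaxation constant is

$$\alpha^*=\frac{(1-\lambda)(\gamma_1-\gamma)}{\gamma_1-\gamma_2}.$$

We replace the hard constraint by a penalty with price $w>0$. Let $v$ be the infimum of the levels attainable, in the sense of Definition 2.1, for

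$$R_n\triangleq\beta^*_\gamma(n)-T_n+w[U_n-\gamma]_+ .$$

**Theorem 5.1.** *In the simultaneous-move protocol, for every $m\ge2$ and $w>0$,*

$$\min\{\alpha^*,\,w(\gamma_1-\gamma)\}-\frac{\alpha^*}m\ \le\ v\ \le\ \min\{\alpha^*,\,w(\gamma_1-\gamma)\}.$$

*Proof.* Put $s=(\gamma-\gamma_2)/(\gamma_1-\gamma_2)$, so that $\alpha^*=(1-\lambda)(1-s)$.

Exponential weights on the positives, over all $m+1$ classifiers, attains $w(\gamma_1-\gamma)$. Alternatively, follow it with probability $s$ and use classifier $0$ otherwise. Asymptotically, this has fp-rate at most $\gamma$ and loses at most $(1-s)(1-\lambda)$ in tp-rate. It thus attains $\alpha^*$.

For the lower bound, take the schedule of Lemma 3.2 with $c=s-2\varepsilon>0$, and add classifier $0$ with output $0$. The opponent plays it as in Lemma 3.1, but rescales each output. It presents $f$ as $\lambda+(1-\lambda)f$ on positives and as $\gamma_2+(\gamma_1-\gamma_2)f$ on negatives. The rescaled outputs obey the restrictions. Since the agent chooses before seeing them, its strategy induces a strategy in the unscaled game.

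Let $t(a),u(a),T,U$ be the unscaled rates at the limit point given by Lemma 3.1. Since $u(a)\le s-\varepsilon$, classifier $a$ is eventually feasible along the corresponding subsequence. Put $\kappa=\min\{1,\ w(\gamma_1-\gamma_2)/(1-\lambda)\}$. Then, almost surely,

$$
\begin{aligned}
\limsup_n R_n&\ge(1-\lambda)\big[t(a)-T+\kappa(U-s)\big]\\
&\ge(1-\lambda)\Big[1-\frac{1-s}m-T+\kappa(T-s)\Big]-4\varepsilon\\
&\ge\Big(\kappa-\frac1m\Big)\alpha^*-4\varepsilon .
\end{aligned}
$$

The last step uses $T\le1$ and $\kappa\le1$. Finally, $\kappa\alpha^*=\min\{\alpha^*,w(\gamma_1-\gamma)\}$. ∎

Suppose that the price is at least $(1-\lambda)/(\gamma_1-\gamma_2)$. Then the constant of [1] cannot be lowered below $(1-1/m)\alpha^*$. This holds even though the constraint is soft and the benchmark is only the constrained optimum.

## 6 Conclusion

We determined the asymptotic minimax regret for every weighted sum of sensitivity and specificity, for any number of classifiers with unrestricted outputs. Coupling the two rates gives a strict improvement over ignoring one class: for $w\le1$, the regret drops from $w$ to $w(1-\delta)$. The improvement is at most $1/(m-1)$. For large pools, decoupled guarantees of the kind introduced in [1] are asymptotically optimal for every continuous monotone regret function.

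We close with three limitations. First, for finite $m$, Theorems 3.3 and 5.1 locate the value only within the stated intervals, although the lower bound of Theorem 3.3 is exact for $\Psi_1$. Second, the class imbalance in our lower bounds grows as the accuracy improves, and we do not determine the value under a prescribed bound on the class proportions. Third, Algorithm 1 solves a convex program in $O(m)$ variables at each stage, and we have not optimized its running time or its convergence rate.
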